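# Limit laws and a sharp smoothness threshold for frontier estimation in nonparametric location-scale models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the location-scale frontier model of Florens, Simar and Van Keilegom, one input and $d_x$ outputs are cleaned of $d_z$ environmental factors before the frontier is estimated. These authors proved that their full frontier estimators are consistent and left the limit law open. We suppose that the location and scale functions have Hölder smoothness $s$ and that the frontier is locally $C^1$ with positive slopes. We also suppose that the probability of lying within distance $v$ of the frontier is $v^\alpha$ times a positive Hölder function, with $\alpha\ge1$ known. Under design and moment conditions, the pure and the conditional full frontier can be estimated at the oracle rate $n^{-1/(d_x+\alpha)}$ if $s>s^*=d_z/\{d_x+(\alpha-2)_+\}$. If $s<s^*$, no estimator has this rate throughout the model. Above the threshold our limits are Weibull, with an extra normal term for the pure frontier when $d_x=\alpha=1$. For $\alpha<2$ we use a new first stage, which aligns the boundaries observed in different environments. If moreover the frontier has no location-scale symmetry, and under further regularity conditions, this first stage also improves the rate for the conditional order-$m$ frontier. The rate is $n^{-1/2}$ when $s$ is large enough.

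**Key Words:** Conditional Frontiers, Free Disposal Hull, Estimated Residuals, Weibull Limit, Smoothness Threshold.

## 1 Introduction

A cost frontier gives the smallest input $Y\in\mathbb R$ with which an output vector $X\in\mathbb R^{d_x}$ can be produced. Its basic nonparametric estimator is the free disposal hull (FDH). Suppose that the probability of operating within distance $v$ of the frontier is of order $v^\alpha$. Then the FDH error is of order $n^{-1/(d_x+\alpha)}$ and has a Weibull limit (Park et al., 2000, Daouia et al., 2010). We call this the oracle rate. The case $\alpha=1$ corresponds to a density that jumps at the frontier.

The frontier usually moves with environmental factors $Z\in\mathbb R^{d_z}$. One can localize the FDH around a value of $Z$ (Cazals et al., 2002, Jeong et al., 2010), but the rate then deteriorates with $d_z$. Florens, Simar and Van Keilegom (2011), FSV hereafter, instead remove $Z$ through a nonparametric location-scale model and work with the residuals. Simar et al. (2016) and Mastromarco et al. (2025) develop related methods, in which the generated variables come from conditional distribution functions.

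The theory of FSV has two parts. Their Theorem 1 and Corollary 2 give a root-$n$ expansion in the space of the residuals. In the original units, however, their order-$m$ frontier converges only at the regression rate $n^{-s/(2s+d_z)}$, where $s$ is the smoothness exploited in the first stage. For the full frontier, their Theorem 3 gives consistency without a rate, and they leave weak convergence open. We know of no later solution.

This paper strengthens both parts, under local assumptions on the frontier and on the distribution near it. For the full frontier with $\alpha\ge1$, the decisive quantity is

$$s^*=\frac{d_z}{d_x+(\alpha-2)_+}. \tag{1}$$

If $s>s^*$, we obtain the oracle rate and the limit law, both for the residuals and in the original units (Theorem 3). If $s<s^*$, every estimator loses a power of $n$ at some fixed distribution in the model (Theorem 4). Note that $s^*\le d_z$, whereas Theorem 1 of FSV requires more than $3d_z/2$ derivatives.

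For the conditional survival function and the conditional order-$m$ frontier, we assume in addition that $\alpha<2$, that the frontier has no location-scale symmetry, and some further regularity. We then improve on the regression rate, and we reach $n^{-1/2}$ when $s>d_z(d_x+\alpha)/(4-2\alpha)$ (Theorem 1 and Corollary 2).

The usual way to handle estimated residuals is to assume that the regression errors are negligible. Here this requires $s(d_x+\alpha-2)>d_z$. That condition turns out to be the right one for $\alpha\ge2$. It is too strong for $\alpha<2$, and with one output and a jump in the density it holds for no $s$ at all. For $\alpha<2$ we therefore estimate location and scale from the observations close to the frontier.

For a scalar response, it is well known that a sharp boundary permits fast regression. See Hall and Van Keilegom (2009), Jirak et al. (2014) and Selk et al. (2022). Drees et al. (2019) use this to make the first stage negligible in a residual empirical process, which is the closest precedent of our Theorem 1. In these papers the boundary of the error is a point. Here it is an unknown surface, and the environments have to be aligned more accurately than the FDH can locate that surface. The surface may also fail to identify location and scale.

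Sections 2 and 3 introduce the notation and the model. Section 4 defines the estimators and states the results. Section 5 discusses their scope, and Section 6 concludes. Assumptions and proofs are collected in the Appendix.

## 2 Basic Notations

Products, ratios and inequalities between vectors are taken componentwise. We write $|\cdot|$ for the maximum norm and $\mathbf 1=(1,\dots,1)^t$. The Hölder space $C^s$ consists of the functions with bounded derivatives up to order $\lceil s\rceil-1$, those of the highest order being Hölder with exponent $s+1-\lceil s\rceil$.

Let $S_{Y|X,Z}(y|x,z)=P(Y\ge y\,|\,X\ge x,Z=z)$. The conditional full frontier is

$$\tau(x,z)=\inf\{y:S_{Y|X,Z}(y|x,z)<1\}.$$

The conditional order-$m$ frontier $\tau_m(x,z)$ is the expected minimum of $m$ independent draws from this survival function. The integer $m$ is fixed throughout.

## 3 The Location-Scale Model

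Write $W=(X,Y)$. The model of FSV is

$$W=\mu(Z)+\sigma(Z)\varepsilon,\qquad \varepsilon=(\varepsilon_1,\varepsilon_2)\in\mathbb R^{d_x}\times\mathbb R\ \text{ independent of } Z, \tag{2}$$

where $\mu=(\mu_1,\mu_2)$, $\sigma=(\sigma_1,\sigma_2)$, and each component of $\varepsilon$ has mean zero and variance one. Put $S_{\varepsilon_1}(t_1)=P(\varepsilon_1\ge t_1)$ and $S(t_2|t_1)=P(\varepsilon_2\ge t_2\,|\,\varepsilon_1\ge t_1)$. The pure frontier is $\varphi(t_1)=\inf\{t_2:S(t_2|t_1)<1\}$, and

$$\tau(x,z)=\mu_2(z)+\sigma_2(z)\varphi(t),\qquad t=\frac{x-\mu_1(z)}{\sigma_1(z)}. \tag{3}$$

In pointwise statements, $x$, $z$ and $t$ are fixed and related by (3).

Let $\mathcal G$ be the group of maps $\gamma e=\gamma^0+\gamma^1e$ on $\mathbb R^{d_x+1}$ with $\gamma^1>0$, and let $\iota$ be its identity. We identify $\gamma$ with the parameter $(\gamma^0,\gamma^1)\in\mathbb R^{2d_x+2}$. Its actions on the output and input coordinates are denoted by $\gamma_x$ and $\gamma_y$. The frontier of $\gamma\varepsilon$ is

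$$\varphi_\gamma=\gamma_y\circ\varphi\circ\gamma_x^{-1}.$$

Model (2) says that $\varepsilon=g(Z)W$, where $g(z)w=(w-\mu(z))/\sigma(z)$.

**Interpretation**

An estimator $\widehat g$ produces residuals $\gamma(Z)\varepsilon$, with $\gamma(z)=\widehat g(z)g(z)^{-1}$. A distortion $\gamma$ that does not depend on $z$ is harmless, since it only changes the convention for location and scale (compare Lemma 4 of FSV). For the full frontier even less is needed: the surfaces $\varphi_{\gamma(z)}$ should nearly coincide.

The distinction matters because linear, exponential and Cobb–Douglas frontiers are invariant under one-parameter subgroups of $\mathcal G$. Errors along such a subgroup cannot be detected from the position of the boundary, but they do not move it either. Theorem 3 allows these symmetries.

## 4 Estimation

### 4.1 The proposed estimator

Let $(W_i,Z_i)$, $i=1,\dots,n$, be i.i.d. from (2), with $Z_i\in R_Z=[0,1]^{d_z}$. We start from any pilot estimators that satisfy

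$$\sup_z\{|\widetilde\mu(z)-\mu(z)|+|\widetilde\sigma(z)-\sigma(z)|\}=O_P\big((\log n/n)^{s/(2s+d_z)}\big). \tag{4}$$

Such estimators exist under our assumptions. Indeed, by Theorem 2.1 of Chen and Christensen (2015), spline least squares has this uniform rate for a regression function in $C^s$. That theorem requires a design density bounded away from zero and infinity, and errors with bounded conditional variance and a finite moment of order $2+d_z/s$. It suffices to apply it to the components of $W$ and $W^2$.

With $\widetilde\varepsilon_i=(W_i-\widetilde\mu(Z_i))/\widetilde\sigma(Z_i)$, the plug-in estimators of FSV are

$$\widetilde\varphi(t)=\min\{\widetilde\varepsilon_{2i}:\widetilde\varepsilon_{1i}\ge t\},\qquad \widetilde\tau(x,z)=\widetilde\mu_2(z)+\widetilde\sigma_2(z)\,\widetilde\varphi\Big(\frac{x-\widetilde\mu_1(z)}{\widetilde\sigma_1(z)}\Big).$$

Put $\rho=d_x+\alpha$ and $a_n=n^{-1/\rho}$. For $1\le\alpha<2$ we refine the first stage. The idea is to make the frequency of a thin strip along the frontier the same in all environments, then to halve the strip and repeat. Let

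$$L=\log n,\qquad N=\lfloor n/L^2\rfloor,\qquad r=L^2n^{-s/(2s+d_z)},\qquad h=1/\lceil a_n^{-(d_x+2)/(2s+d_z)}\rceil .$$

Let $J$ be the smallest positive integer with $2^{J-1}L^3a_n\ge r$, so that $J\le L$ for large $n$. The strip widths are $b_k=2^{J-k}L^3a_n$.

Set aside disjoint subsamples $0,1,\dots,2J$ of size $N$. The remaining indices form a set $\mathcal I$ of size $n'\sim n$. Let $\widehat g_0$ be the pilot estimator of $g$ computed from subsample $0$.

Divide $R_Z$ into *cells* $D$ of side $h$. Let $Q$ be the cube around $t$ on which the assumptions are made. Divide it into $\lceil L\rceil^{d_x}$ equal cubes and discard those that touch its boundary. Call the others *boxes* $B$, and their union $Q_n$.

Let $\mathcal F_k$ be the finite set of maps $f:R_Z\to\mathcal G$ with the following properties.

- (a) On each cell, each parameter of $f(z)$ is a polynomial in $z$ of degree less than $s$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$.
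- (b) $\sup_z|f(z)-f^\circ(z)|\le Lh^s$ for some $f^\circ$ with $\|f^\circ\|_{C^s}\le L$.
- (c) $\sup_z|f(z)\widehat g_0(z)^{-1}-\iota|\le kr$.

For $k=1,\dots,J$, put $b=b_k$ and $q=\mathrm{vol}(B)\,b^\alpha$, and carry out two operations.

1. On subsample $2k-1$, compute $R_i=\widehat g_{k-1}(Z_i)W_i$ and
$$\psi(u)=b+\min\{R_{2i}:R_{1i}\in Q_n,\ |R_{1i}-u|\le b/L\},\qquad u\in Q_n .$$
Let $A_B=\{(u,y):u\in B,\ y\le\psi(u)\}$.

2. Among the observations of subsample $2k$ with $Z_i\in D$, let $\widehat\pi_{B,D}(f)$ be the proportion for which $f(Z_i)W_i\in A_B$. Choose $\widehat g_k$ to minimize
$$\max_{B,D,D'}|\widehat\pi_{B,D}(f)-\widehat\pi_{B,D'}(f)| \tag{5}$$
over the $f\in\mathcal F_k$ that satisfy $q/L\le\widehat\pi_{B,D}(f)\le qL$ for all $B,D$.

Ties are broken by a fixed rule. If an operation is undefined, we keep $\widehat g_k=\widehat g_{k-1}$.

Finally, we move each unit $i\in\mathcal I$ to the environment $z$:

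$$(X_i(z),Y_i(z))=\widehat g_J(z)^{-1}\widehat g_J(Z_i)W_i .$$

The conditional estimators are

$$\widehat\tau(x,z)=\min\{Y_i(z):X_i(z)\ge x\},\qquad \widehat S_{Y|X,Z}(y|x,z)=\frac{\sum_{i\in\mathcal I}I(X_i(z)\ge x,\,Y_i(z)\ge y)}{\sum_{i\in\mathcal I}I(X_i(z)\ge x)},$$

and $\widehat\tau_m(x,z)$ is the expected minimum of $m$ draws from $\widehat S_{Y|X,Z}(\cdot|x,z)$. For the pure frontier, standardize the vectors $\widehat g_J(Z_i)W_i$, $i\in\mathcal I$, by their sample means and standard deviations. Call the results $\widehat\varepsilon_i$, and let $\widehat\varphi(t)=\min\{\widehat\varepsilon_{2i}:\widehat\varepsilon_{1i}\ge t\}$.

### 4.2 Asymptotic results

Conditions (C1)–(C6) are stated in the Appendix. The first four concern the design, the smoothness and moments, the frontier, and the tail exponent $\alpha$. Condition (C5) rules out symmetries of the frontier and makes the tail factor Lipschitz. Condition (C6) bounds marginal densities.

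We begin with an analogue of Theorem 1 of FSV that holds in the original units, uniformly in $z$. Define

$$\kappa=\frac{d_x+2}{d_x+\alpha}\cdot\frac{s}{2s+d_z},\qquad H(\varepsilon,t_2|t_1)=\frac{I(\varepsilon_1\ge t_1)}{S_{\varepsilon_1}(t_1)}\big[I(\varepsilon_2\ge t_2)-S(t_2|t_1)\big].$$

**Theorem 1** *Assume (C1)–(C6), $1\le\alpha<2$ and $s>d_z/d_x$. Fix $c_0>0$ and write $(t_1,t_2)=g(z)(x,y)$. For some constant $K$,*

$$\widehat S_{Y|X,Z}(y|x,z)-S_{Y|X,Z}(y|x,z)=\frac1{n'}\sum_{i\in\mathcal I}H(\varepsilon_i,t_2|t_1)+O_P(n^{-\kappa}\log^Kn),$$

*uniformly over all $(x,y,z)$ with $S_{\varepsilon_1}(t_1)\ge c_0$.*

**Corollary 2** *Under the assumptions of Theorem 1, the following hold.*

*(i) For some constant $K$,*

$$\widehat\tau_m(x,z)-\tau_m(x,z)=\frac{m\,\sigma_2(z)}{n'}\sum_{i\in\mathcal I}\int S^{m-1}(y|t)H(\varepsilon_i,y|t)\,dy+O_P(n^{-\kappa}\log^Kn).$$

*(ii) Suppose that $s>d_z(d_x+\alpha)/(4-2\alpha)$. Then $n^{1/2}(\widehat S_{Y|X,Z}-S_{Y|X,Z})$, indexed by the set in Theorem 1, converges weakly to a centered Gaussian process with the covariance of $H$. Moreover, $n^{1/2}(\widehat\tau_m(x,z)-\tau_m(x,z))$ is asymptotically normal with mean zero and variance*

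$$m^2\sigma_2^2(z)\,\mathrm{Var}\Big(\int S^{m-1}(y|t)H(\varepsilon,y|t)\,dy\Big).$$

Since $\alpha<2$, the exponent $\min(\kappa,1/2)$ exceeds the exponent $s/(2s+d_z)$ in Corollary 2(iii) of FSV. The limits in (ii) are those one would obtain with $\mu$ and $\sigma$ known.

We now turn to the main result, for which (C5) and (C6) are not needed. With $\ell$ the tail factor in (C4), let $V$ have the Weibull law

$$P(V>v)=\exp(-\Lambda v_+^{\rho}),\qquad \Lambda=\frac{\ell(t,0)\,\Gamma(\alpha+1)}{\Gamma(\rho+1)\prod_{j=1}^{d_x}\partial_j\varphi(t)}.$$

**Theorem 3** *Assume (C1)–(C4).*

*(i) Let $1\le\alpha<2$ and $s>d_z/d_x$. Then*

$$n^{1/\rho}\{\widehat\tau(x,z)-\tau(x,z)\}\xrightarrow{d}\sigma_2(z)V,\qquad n^{1/\rho}\{\widehat\varphi(t)-\varphi(t)\}\xrightarrow{d}V+G .$$

*Here $G=0$ unless $d_x=\alpha=1$. In that case $G$ is independent of $V$ and normal, with mean zero and variance*

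$$\mathrm{Var}\Big(\varepsilon_2+\frac{\varphi(t)}2(\varepsilon_2^2-1)-\varphi'(t)\Big\{\varepsilon_1+\frac t2(\varepsilon_1^2-1)\Big\}\Big).$$

*(ii) Let $s(d_x+\alpha-2)>d_z$. Then the plug-in estimators based on any pilot satisfying (4) have the same limits, with $G=0$.*

Together the two parts cover every $\alpha\ge1$ and every $s>s^*$. The last result shows that $s^*$ cannot be lowered. Like Theorem 3, it concerns distributions that do not change with $n$.

**Theorem 4** *Fix $\alpha\ge1$, $0<s<s^*$, and $Q,t,x,z$. There is a $\lambda<1/\rho$ for which the following hold.*

*(i) No sequence of estimators of $\varphi(t)$ has error $O_P(n^{-\lambda})$ under every distribution satisfying (C1)–(C4).*

*(ii) No sequence of estimators of $\tau(x,z)$, or of $\tau_m(x,z)$, has error $O_P(n^{-\lambda})$ under every distribution satisfying (C1)–(C6).*

Part (i) does not follow from the difficulty of estimating $\mu$ at a point, because an estimator of $\varphi(t)$ can pool all environments. Part (ii) also shows that for $d_x=\alpha=1$ the bound $s>d_z$ in Corollary 2(ii) cannot be lowered.

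## 5 Practical Aspects

**Size of the gain**

The table gives the exponent $e$ of the rate $n^{-e}$ for $\alpha=1$ and $s=2$. The last column assumes (C5) and (C6) and ignores logarithms. The localized FDH does not assume model (2).

| $(d_x,d_z)$ | localized FDH | $\widehat\tau$ | plug-in order-$m$ | $\widehat\tau_m$ |
|---|---|---|---|---|
| $(1,1)$ | $2/5$ | $1/2$ | $2/5$ | $1/2$ |
| $(2,2)$ | $2/9$ | $1/3$ | $1/3$ | $4/9$ |
| $(2,3)$ | $4/21$ | $1/3$ | $2/7$ | $8/21$ |

None of these cases is covered by Theorem 3(ii). The first simulation design of FSV has an exponential frontier and half-normal inefficiency. After rescaling $Z$ it satisfies (C1)–(C4) at interior outputs, so its conditional full frontier can be estimated at rate $n^{-1/2}$.

**Tuning and computation**

The estimator uses $\alpha$, $Q$ and a value of $s$. For Theorem 3, any value above $s^*$ and not above the true smoothness will do. No Hölder constants are needed, nor the exponent $\beta$ in (C4), nor the symmetries of $\varphi$. The search in (5) is finite but very large, and the logarithmic factors were chosen to simplify the proofs. We make no claim about computing time or finite-sample performance.

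## 6 Conclusions

Under (C1)–(C4), the environmental factors do not affect the rate of full frontier estimation when $s>s^*$, and they cost a power of $n$ when $s<s^*$. Above the threshold, the conditional frontier estimator has the same limit law as if location and scale were known.

We have not treated the case $s=s^*$ or an unknown $\alpha$. We also do not claim that $\kappa$ is the best possible exponent for order-$m$ frontiers.

## Appendix: Proofs

**(C1)** $Z$ has a density on $R_Z=[0,1]^{d_z}$ that is bounded away from zero and infinity.

**(C2)** The components of $\mu$ and $\sigma$ belong to $C^s(R_Z)$, those of $\sigma$ are positive, and $E|\varepsilon|^{4+2d_z/s}<\infty$.

**(C3)** $\varphi$ is finite and continuously differentiable near a closed cube $Q$. The point $t$ is interior to $Q$, and $\partial_j\varphi(t)>0$ for all $j$.

**(C4)** $\alpha\ge1$, and for some $v_0>0$ and $\beta\in(0,1]$ there is a positive $\beta$-Hölder function $\ell$ on $Q\times[0,v_0]$ such that

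$$P\big(\varepsilon_1\in B,\ \varepsilon_2\le\varphi(\varepsilon_1)+v\big)=v^\alpha\int_B\ell(u,v)\,du$$

for all Borel $B\subset Q$ and $0\le v\le v_0$.

**(C5)** $\beta=1$, and the $2d_x+2$ functions $1$, $\varphi(u)$, $\partial_j\varphi(u)$, $u_j\partial_j\varphi(u)$ are linearly independent on $Q$.

**(C6)** Each component of $\varepsilon$ has a density $f_j$ with $\sup_v(1+|v|)f_j(v)<\infty$. For each $j\le d_x$, $E[|\varepsilon_2|\,I(|(\varepsilon_1-t)_j|\le\eta)]=O(\eta)$ as $\eta\to0$.

Below, $c$ and $C$ are positive constants that depend neither on $n$ nor on the step $k$. We write $A\lesssim A'$ if $A\le L^CA'$ for large $n$, and $\|\cdot\|_n$ for the supremum over $Q_n$. Put

$$\mathcal G_n=\{\gamma:|\gamma-\iota|\le2Lr\},\qquad \theta=h^s/a_n .$$

When $1\le\alpha<2$ and $s>d_z/d_x$, the definitions give

$$h^s\asymp n^{-\kappa},\quad \kappa<\tfrac34,\quad h^s=o(r),\quad \theta\le n^{-c},\quad nh^{d_z}a_n^\alpha\asymp\theta^{-2},\quad (Lr)^2=o(a_n). \tag{6}$$

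The last relation holds because $2s/(2s+d_z)>2/(2+d_x)\ge1/\rho$.

We use (C4) in the following form. Let $\gamma$ be close to $\iota$, let $\gamma_x^{-1}B\subset Q$, and let $\psi$ be measurable with $v_\gamma:=(\psi-\varphi_\gamma)_+\le v_0/2$ on $B$. Approximating $v_\gamma$ from above by simple functions and changing variables, we get

$$P\big(\gamma_x\varepsilon_1\in B,\ \gamma_y\varepsilon_2\le\psi(\gamma_x\varepsilon_1)\big)=\int_Bw_\gamma v_\gamma^\alpha\,du,\qquad w_\gamma(u)=\frac{\ell(\gamma_x^{-1}u,\ v_\gamma(u)/\gamma_y^1)}{(\gamma_y^1)^\alpha\prod_j\gamma^1_{x,j}} . \tag{7}$$

For two such maps and the same $\psi$,

$$w_\gamma\asymp1,\qquad |v_\gamma-v_{\gamma'}|\le C|\gamma-\gamma'|,\qquad |w_\gamma/w_{\gamma'}-1|\le C|\gamma-\gamma'|^\beta. \tag{8}$$

We first prove four lemmas. Identify $\zeta\in\mathbb R^{2d_x+2}$ with the vector field $e\mapsto\zeta^0+\zeta^1e$, and let $\exp\zeta\in\mathcal G$ be its flow at time one. The derivative of $\gamma\mapsto\varphi_\gamma(u)$ at $\iota$ in the direction $\zeta$ is

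$$(T\zeta)(u)=\zeta_y(\varphi(u))-\nabla\varphi(u)^t\zeta_x(u).$$

Let $\mathcal N$ be the kernel of $T:\mathbb R^{2d_x+2}\to C(Q)$.

**Lemma 5** *Assume (C3). There is a smooth map $\xi$ from a neighborhood of $\iota$ into $\mathcal N^\perp$ such that, uniformly in $\gamma,\gamma'\in\mathcal G_n$ and with $\eta=\xi(\gamma)-\xi(\gamma')$,*

$$\|\varphi_\gamma-\varphi_{\gamma'}-T\eta\|_n\le o(1)|\eta|,\qquad \|\varphi_\gamma-\varphi_{\gamma'}\|_n\asymp|\eta| .$$

*Under (C5), also $|\eta|\asymp|\gamma-\gamma'|$.*

**Proof.** By the inverse function theorem, each $\gamma$ near $\iota$ can be written as $\exp\xi\,\exp\zeta$, where $\xi\in\mathcal N^\perp$ and $\zeta\in\mathcal N$ are smooth functions of $\gamma$ that vanish at $\iota$.

Consider a trajectory $(u,y)$ of the field $\zeta$. As long as $u\in Q$, the height $v=y-\varphi(u)$ satisfies

$$\dot v=(T\zeta)(u)+\zeta_y^1v=\zeta^1_yv .$$

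Hence the flow preserves the graph of $\varphi$. For $\gamma\in\mathcal G_n$ all displacements are $O(Lr)$, while $Q_n$ lies at distance of order $1/L$ from the boundary of $Q$. Therefore $\varphi_\gamma=\varphi_{\exp\xi(\gamma)}$ on $Q_n$.

The derivative of $\varphi_{\exp\xi}(u)$ with respect to $\xi$ is jointly continuous in $(\xi,u)$ and equals $T$ at $\xi=0$. This gives the first claim. The second follows because $T$ is injective on the finite-dimensional space $\mathcal N^\perp$, and the functions $T\eta$ with $|\eta|=1$ are equicontinuous on $Q$. Under (C5), $\mathcal N=\{0\}$ and $\xi$ is a local diffeomorphism. □

**Lemma 6** *Assume (C2) and (C3). Let $f$ satisfy (b), and suppose that $\gamma_*$ and all $\gamma(z)=f(z)g(z)^{-1}$ lie in $\mathcal G_n$. Put*

$$\Delta(u,z)=\varphi_{\gamma(z)}(u)-\varphi_{\gamma_*}(u),\qquad M=\sup_{Q_n\times R_Z}|\Delta| .$$

*There is a constant $K_0$ such that, for large $n$, the inequality $M>L^{K_0}h^s$ has two consequences:*

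- *the oscillation of $\Delta$ on every set $B\times D$ is at most $3M/8$;*
- *on some $B\times D$, the function $\Delta$ has constant sign and $|\Delta|\ge M/2$.*

**Proof.** Let $\eta(z)=\xi(\gamma(z))-\xi(\gamma_*)$. By Lemma 5, $\sup|\eta|\le CM$. Since the boxes shrink, the same lemma and equicontinuity give

$$\mathrm{osc}_{B\times D}\,\Delta\le o(1)M+C\,\mathrm{osc}_D\,\eta .$$

Replacing $f$ by $f^\circ$ in the definition of $\eta$ yields a function $\eta^\circ$ with $\sup|\eta-\eta^\circ|\le CLh^s$. By the chain rule, $\|\eta^\circ\|_{C^s}\lesssim1$. For fixed $\epsilon>0$ and large $n$,

$$\mathrm{osc}_D\,\eta^\circ\le C\epsilon\sup|\eta^\circ|+C_\epsilon\|\eta^\circ\|_{C^s}h^s .$$

This is immediate for $s\le1$. For $s>1$, take $\delta=h/\epsilon$ in the interpolation inequality

$$\sup|\nabla\eta^\circ|\le C\big(\delta^{-1}\sup|\eta^\circ|+\delta^{s-1}\|\eta^\circ\|_{C^s}\big),\qquad 0<\delta\le1 .$$

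For $\epsilon$ small and $K_0$ large, the oscillation of $\Delta$ is thus at most $M/4+L^{K_0}h^s/8$. This proves the first assertion. For the second, choose a set $B\times D$ containing a point where $|\Delta|\ge7M/8$. □

The next lemma shows that the first stage aligns the environments. Write $\gamma^{(k)}(z)=\widehat g_k(z)g(z)^{-1}$ and

$$M_k=\sup_z\|\varphi_{\gamma^{(k)}(z)}-\varphi_{\gamma^{(k)}(0)}\|_n,\qquad \Omega_k=\sup_{z,z'}|\gamma^{(k)}(z)-\gamma^{(k)}(z')| .$$

**Lemma 7** *Assume (C1)–(C4), $1\le\alpha<2$ and $s>d_z/d_x$. With probability tending to one, $\gamma^{(J)}(z)\in\mathcal G_n$ for all $z$, and $M_J\le a_nn^{-c}$. Under (C5), also $\Omega_J\lesssim h^s$.*

**Proof.** By (4) for a sample of size $N$, we may work on the event

$$\sup_z|\gamma^{(0)}(z)-\iota|\le rL^{-1/4}.$$

On this event $M_0\le b_1/4$. By (c), also $f(z)g(z)^{-1}\in\mathcal G_n$ for all $f\in\mathcal F_k$ and $k\le J$.

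We argue by induction. Condition on subsamples $0,\dots,2k-2$. Suppose that $\widehat g_{k-1}$ satisfies (c) with bound $(k-1)r$, and that $M_{k-1}\le b/4$, where $b=b_k$. Put $\gamma_*=\gamma^{(k-1)}(0)$. Every exceptional event below has probability at most $n^Ce^{-cL^2}$, so these events can be excluded for all $k\le J$ together.

*Step 1: the strip.* If $R_{1i}\in Q_n$, then almost surely

$$R_{2i}\ge\varphi_{\gamma^{(k-1)}(Z_i)}(R_{1i})\ge\varphi_{\gamma_*}(R_{1i})-b/4 .$$

Divide $Q_n$ into at most $n$ cubes with side between $b/(2L)$ and $b/L$. By (7), a residual lies over a given cube and within $b/L$ of its own frontier with probability at least $c(b/L)^\rho\ge cL^4/n$. Outside an exceptional event, every cube therefore receives such a residual. Since $\varphi_{\gamma_*}$ is Lipschitz, it follows that

$$b/2\le\psi-\varphi_{\gamma_*}\le2b\quad\text{on }Q_n. \tag{9}$$

*Step 2: concentration.* Condition also on $\psi$ and on the $Z_i$ of subsample $2k$. Outside an exceptional event, each cell contains at least $cNh^{d_z}$ of them. Let $\pi_B(\gamma)=P(\gamma\varepsilon\in A_B)$. The conditional mean $\bar\pi_{B,D}(f)$ of $\widehat\pi_{B,D}(f)$ is the average of $\pi_B(f(Z_i)g(Z_i)^{-1})$ over the $Z_i\in D$.

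By (a), there are at most $n^C$ triples consisting of a box, a cell, and the restriction of a candidate to that cell. Bernstein's inequality gives, for all of them at once,

$$|\widehat\pi-\bar\pi|\le C\{(\bar\pi\epsilon_n)^{1/2}+\epsilon_n\},\qquad \epsilon_n=\frac{L^2}{Nh^{d_z}}\lesssim q\theta^2,$$

where the last bound uses (6). Consequently,

$$|\widehat\pi-\bar\pi|\lesssim q\theta\quad\text{whenever }\min(\widehat\pi,\bar\pi)\le qL. \tag{10}$$

*Step 3: a feasible candidate.* On each cell, take a Taylor polynomial of $z\mapsto\gamma_*g(z)$ and round its coefficients. This gives a map $f^*=\gamma_*g+O(h^s)$ that satisfies (a) and (b). It also satisfies (c), because

$$f^*(z)\widehat g_0(z)^{-1}=\{\widehat g_{k-1}(0)\widehat g_0(0)^{-1}\}\,\gamma^{(0)}(0)\,\gamma^{(0)}(z)^{-1}+O(h^s)$$

lies within $(k-1)r+o(r)$ of $\iota$.

By (7)–(9), we have $\pi_B(\gamma_*)\asymp q$ and

$$\bar\pi_{B,D}(f^*)=\pi_B(\gamma_*)\{1+O(\theta+h^{s\beta})\}.$$

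By (10), $f^*$ is feasible and its criterion (5) is $\lesssim q(\theta+h^{s\beta})$. The minimizer $\widehat g_k$ does at least as well. Applying (10) to it, and writing $\bar\pi_{B,D}=\bar\pi_{B,D}(\widehat g_k)$, we obtain

$$\frac q{2L}\le\bar\pi_{B,D}\le2qL,\qquad \Big|\frac{\bar\pi_{B,D}}{\bar\pi_{B,D'}}-1\Big|\lesssim\theta+h^{s\beta}. \tag{11}$$

*Step 4: a rough bound.* Write $\gamma=\gamma^{(k)}$. We claim that

$$\sup_z\|\varphi_{\gamma(z)}-\varphi_{\gamma_*}\|_n\le bL^2 .$$

Otherwise Lemma 6 gives a set $B\times D$ on which the difference is everywhere at least $bL^2/2$, or everywhere at most $-bL^2/2$. By (7) and (9), we then have $\bar\pi_{B,D}=0$ or $\bar\pi_{B,D}\ge cqL^{2\alpha}$. Both contradict (11). The claim and (9) show that $v_{\gamma(z)}\le2bL^2$ on $Q_n$ for every $z$.

*Step 5: contraction.* Apply Lemma 6 again, with $\gamma(0)$ in place of $\gamma_*$. Suppose that $M_k>L^{K_0}h^s$. On some $B\times D$, the function $\Delta$ has constant sign and $|\Delta|\ge M_k/2$. For the same box and the cell containing $0$, we have $|\Delta|\le3M_k/8$. Labeling these two cells suitably as $D$ and $D'$, we get

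$$\varphi_{\gamma(z')}-\varphi_{\gamma(z)}\ge M_k/8\quad\text{on }B,\qquad z\in D,\ z'\in D' .$$

By Step 4, this implies $v_{\gamma(z)}\ge\{1+M_k/(16bL^2)\}v_{\gamma(z')}$ on $B$. Now use (7), (8) and $\alpha\ge1$, and average over the design points in the two cells. The result is

$$(1+C\Omega_k^\beta)\,\bar\pi_{B,D}\ge\Big(1+\frac{M_k}{16bL^2}\Big)\bar\pi_{B,D'} .$$

Together with (11), this yields

$$M_k\lesssim b_k(\theta+h^{s\beta}+\Omega_k^\beta). \tag{12}$$

If $M_k\le L^{K_0}h^s$, then (12) holds as well, since $h^s\le b_k\theta$.

As $\Omega_k\le4Lr$, (12) gives $M_k\le b_kn^{-c}$. This closes the induction, and for $k=J$ it proves the first assertion. Under (C5), Lemma 5 gives $\Omega_J\le CM_J$. Then (12) becomes $\Omega_J\lesssim h^s+a_n\Omega_J$, so $\Omega_J\lesssim h^s$. □

**Lemma 8** *Assume (C3) and (C4). Let $n'\sim n$, and let $\gamma_{ni}\in\mathcal G$, $i\le n'$, be nonrandom. Suppose that for some neighborhood $\mathcal U$ of $t$,*

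$$\max_i|\gamma_{ni}-\iota|\to0,\qquad \max_i\sup_{\mathcal U}|\varphi_{\gamma_{ni}}-\varphi|=o(a_n).$$

*Put $e_i=\gamma_{ni}\varepsilon_i$ and $\phi_n(u)=\min\{e_{2i}:e_{1i}\ge u\}$.*

*(i) Let $a_n\le\delta_n\to0$. For large $n$, almost surely, every $e_i$ with $e_{1i}\ge t-\delta_n\mathbf 1$ and $e_{2i}\le\varphi(t)+\delta_n$ lies within $C\delta_n$ of $(t,\varphi(t))$.*

*(ii) For every nonrandom $t_n\to t$, we have $a_n^{-1}\{\phi_n(t_n)-\varphi(t_n)\}\xrightarrow{d}V$.*

**Proof.** (i) Choose $\delta>0$ such that the ball $|u-t|\le2\delta$ lies in $\mathcal U\cap Q$ and all partial derivatives of $\varphi$ are at least $c$ on it. Obtain $u^j$ from $t$ by adding $\delta$ to coordinate $j$ and subtracting $\delta'$ from the others. For small $\delta'>0$, we have $\varphi(u^j)>\varphi(t)$ for all $j$.

The conditions on $e_i$ imply $\varepsilon_{1i}\ge t-o(1)\mathbf 1$ and $\varepsilon_{2i}\le\varphi(t)+o(1)$. On the other hand, $\varepsilon_{1i}\ge u^j$ forces $\varepsilon_{2i}\ge\varphi(u^j)$ almost surely. Hence $|\varepsilon_{1i}-t|\le\delta$ and $|e_{1i}-t|\le2\delta$. The claim now follows from

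$$\varphi(t)+\delta_n\ge e_{2i}\ge\varphi(e_{1i})-a_n\ge\varphi(t-\delta_n\mathbf 1)+c|e_{1i}-t+\delta_n\mathbf 1|-a_n .$$

(ii) Fix $v\in\mathbb R$. By (i), the event $\{e_{1i}\ge t_n,\ e_{2i}\le\varphi(t_n)+a_nv\}$ confines $e_{1i}$ to a shrinking neighborhood of $t$. Apply (7) there and substitute $u=t_n+a_nu'$. The integrand vanishes outside a bounded set of $u'$. Uniformly in $i$, the event therefore has probability

$$a_n^\rho\Big\{\ell(t,0)\int_{u'\ge0}\big(v-\nabla\varphi(t)^tu'\big)_+^\alpha\,du'+o(1)\Big\}=\frac{\Lambda v_+^\rho+o(1)}n,$$

by Dirichlet's integral. These events are independent, which proves (ii). □

From now on we write $\gamma=\gamma^{(J)}$ and $\Omega=\Omega_J$. The transported observations satisfy

$$(X_i(z),Y_i(z))=\mu(z)+\sigma(z)e_i(z),\qquad e_i(z)=\gamma(z)^{-1}\gamma(Z_i)\varepsilon_i. \tag{13}$$

**Proof of Theorem 1.** By Lemma 7, with probability tending to one,

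$$\sup_{z,z'}|\gamma(z)^{-1}\gamma(z')-\iota|\le\eta_n:=L^Kn^{-\kappa}.$$

On this event, let $w\in\mathbb R^{d_x+1}$. The indicators $I(e_i(z)\ge w)$ and $I(\varepsilon_i\ge w)$ can differ only if, for some $j$, coordinate $j$ of $\varepsilon_i$ lies within $\eta_n(1+|w_j|)$ of $w_j$. By (C6), each such interval has probability at most $C\eta_n$.

For each coordinate, divide the line into $\lceil1/\eta_n\rceil$ intervals of equal probability. Since $n\eta_n\ge n^{1/4}$, Bernstein's inequality shows that all of them have empirical frequency at most $2\eta_n$, with probability tending to one. An interval of probability at most $C\eta_n$ meets a bounded number of them. Hence

$$\sup_{w,z}\frac1{n'}\sum_{i\in\mathcal I}|I(e_i(z)\ge w)-I(\varepsilon_i\ge w)|=O_P(\eta_n), \tag{14}$$

and the same bound holds for the output coordinates alone.

Let $S_n(t_2|t_1)$ and $S_{n,\varepsilon_1}(t_1)$ be the empirical versions of $S$ and $S_{\varepsilon_1}$ based on the true $\varepsilon_i$, $i\in\mathcal I$. By (13) and (14), $\widehat S_{Y|X,Z}=S_n+O_P(\eta_n)$ uniformly on the stated set. Moreover, $S_{Y|X,Z}(y|x,z)=S(t_2|t_1)$ and

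$$S_n-S=\frac{S_{\varepsilon_1}}{S_{n,\varepsilon_1}}\,\bar H,\qquad \bar H=\frac1{n'}\sum_{i\in\mathcal I}H(\varepsilon_i,\cdot|\cdot). \tag{15}$$

Indicators of orthants form a Donsker class. Thus $\bar H$ and $S_{n,\varepsilon_1}-S_{\varepsilon_1}$ are uniformly $O_P(n^{-1/2})$, and $S_n-S=\bar H+O_P(n^{-1})$. □

**Proof of Corollary 2.** (i) Let $y_0=\varphi(t)-1$ and $e_i=e_i(z)$. By continuity of $\varphi$, with probability tending to one every $e_i$ with $e_{1i}\ge t$ has $e_{2i}>y_0$. Hence

$$\widehat\tau_m(x,z)-\tau_m(x,z)=\sigma_2(z)\int_{y_0}^\infty\{\widehat S^m(y|t)-S^m(y|t)\}\,dy,$$

where $\widehat S$ is the empirical conditional survival function of the $e_i$.

The distance in $L^1[y_0,\infty)$ between the numerators of $\widehat S$ and $S_n$ is at most

$$\frac1{n'}\sum_{i\in\mathcal I}\Big\{\eta_n(1+|\varepsilon_{2i}|)+|\varepsilon_{2i}-y_0|\sum_jI\big(|(\varepsilon_{1i}-t)_j|\le C\eta_n\big)\Big\}.$$

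This is $O_P(\eta_n)$ by (C6). The denominators also differ by $O_P(\eta_n)$. Therefore $\int|\widehat S^m-S_n^m|\,dy=O_P(\eta_n)$.

Next, $E\int_{y_0}^\infty\bar H^2dy=O(n^{-1})$. Also $\int S^{m-1}H\,dy$ has finite variance, because it is bounded in absolute value by $C(1+|\varepsilon_2|)$. By (15) and Taylor's formula,

$$\int(S_n^m-S^m)\,dy=m\int S^{m-1}\bar H\,dy+O_P(n^{-1}).$$

(ii) The condition on $s$ is equivalent to $\kappa>1/2$. The functions $H$ are linear combinations of two orthant indicators with bounded coefficients, so they form a Donsker class. Both assertions follow from the expansions. □

**Proof of Theorem 3.** (i) Condition on the subsamples $0,\dots,2J$ and on all $Z_i$, within the event of Lemma 7. The $\varepsilon_i$, $i\in\mathcal I$, remain i.i.d., and it suffices to prove the limits conditionally. We use the identity

$$\varphi_{\gamma'^{-1}\gamma''}-\varphi=\big\{(\varphi_{\gamma''}-\varphi_{\gamma'})\circ\gamma'_x\big\}\big/(\gamma')_y^1 . \tag{16}$$

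By (16) and Lemma 7, the maps $\gamma_{ni}=\gamma(z)^{-1}\gamma(Z_i)$ satisfy the assumptions of Lemma 8. By (13), $\widehat\tau(x,z)=\mu_2(z)+\sigma_2(z)\phi_n(t)$. This proves the first limit.

For the pure frontier, let $\bar\gamma$ be the average of the parameters $\gamma(Z_i)$ over $\mathcal I$. Now take $\gamma_{ni}=\bar\gamma^{-1}\gamma(Z_i)$ and $e_i=\gamma_{ni}\varepsilon_i$. By Taylor's formula, $\xi(\bar\gamma)$ differs from the average of the $\xi(\gamma(Z_i))$ by $O(\Omega^2)$. Lemmas 5 and 7 and (6) then give

$$\max_i\|\varphi_{\gamma(Z_i)}-\varphi_{\bar\gamma}\|_n\le C(M_J+\Omega^2)=o(a_n).$$

By (16), Lemma 8 applies to these maps too.

Let $\omega\in\mathcal G$ have the sample means of the $e_i$ as intercepts and their standard deviations as slopes. Standardization is unaffected by $\bar\gamma$. Hence $\widehat\varepsilon_i=\omega^{-1}e_i$ and

$$\widehat\varphi(t)=\omega_y^{-1}\phi_n(\omega_xt).$$

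The parameters of the $\gamma_{ni}$ average exactly to $\iota$ and lie within $C\Omega$ of it. The averages of $e_i-\varepsilon_i$ and $e_i^2-\varepsilon_i^2$ therefore have means $O(\Omega^2)$ and variances $O(\Omega^2/n)$. It follows that

$$\omega^0=\frac1{n'}\sum_{i\in\mathcal I}\varepsilon_i+o_P(a_n),\qquad \omega^1=\mathbf 1+\frac1{2n'}\sum_{i\in\mathcal I}(\varepsilon_i^2-\mathbf 1)+o_P(a_n). \tag{17}$$

We next separate $\omega$ from the observations that determine the minimum. Let $\mathcal B_n$ be the ball of radius $La_n$ around $(t,\varphi(t))$. By (7), $P(e_i\in\mathcal B_n)\le CL^\rho/n$. Replace each $e_i\in\mathcal B_n$ by an independent draw from its law conditioned on the complement of $\mathcal B_n$. Let $\omega'$ be computed from this modified sample, and let $\phi_n'$ be the FDH of the original points in $\mathcal B_n$. Then $\omega'$ and $\phi'_n$ are independent, and $\omega'-\omega=O_P(L^\rho/n)=o_P(a_n)$.

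By Lemma 8(ii), with probability tending to one,

$$\phi_n(t+L^{1/2}a_n\mathbf 1)\le\varphi(t)+CL^{1/2}a_n .$$

On this event, monotonicity and Lemma 8(i) show that $\phi_n=\phi_n'$ throughout $|u-t|\le L^{1/2}a_n$.

Fix $\epsilon>0$ and put $t_n^\pm=\omega_x't\pm\epsilon a_n\mathbf 1$. By (17), $t_n^\pm=t+O_P(a_n)$. Conditioning on $\omega'$ and using Lemma 8(ii), we see that each of

$$a_n^{-1}\{\phi_n'(t_n^\pm)-\varphi(t_n^\pm)\}$$

converges to $V$, asymptotically independently of $a_n^{-1}(\omega'-\iota)$. With probability tending to one,

$$\phi_n'(t_n^-)\le\phi_n(\omega_xt)\le\phi_n'(t_n^+).$$

Letting $\epsilon\to0$, we conclude that $V_n=a_n^{-1}\{\phi_n(\omega_xt)-\varphi(\omega_xt)\}$ converges to $V$, asymptotically independently of $a_n^{-1}(\omega-\iota)$. Finally,

$$\widehat\varphi(t)-\varphi(t)=a_nV_n-\{T(\omega-\iota)\}(t)+o_P(a_n).$$

By (17), the middle term is $o_P(a_n)$ if $\rho>2$. If $\rho=2$, that is $d_x=\alpha=1$, the central limit theorem gives the stated normal term.

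(ii) The condition on $s$ makes the rate in (4) equal to $o(a_n)$. Write $\widetilde\varepsilon_i=\widetilde\gamma(Z_i)\varepsilon_i$. For some $\delta_n=o(a_n)$, we have $\sup_z|\widetilde\gamma(z)-\iota|\le\delta_n$ with probability tending to one. Let $\phi_n$ be the FDH of the true errors. Elements of $\mathcal G$ are increasing in each coordinate, so with probability tending to one,

$$\phi_n(t-C\delta_n\mathbf 1)-C\delta_n\le\widetilde\varphi(t)\le\phi_n(t+C\delta_n\mathbf 1)+C\delta_n .$$

Lemma 8(ii), with $\gamma_{ni}=\iota$, gives the same limit for both bounds. For $\widetilde\tau$, use $\widetilde\gamma(z)^{-1}\widetilde\gamma(Z_i)$ in place of $\widetilde\gamma(Z_i)$. □

**Proof of Theorem 4.** The inequality $s<s^*$ is equivalent to $d_z/s+\min(\alpha,2)>\rho$. Choose $0<\alpha'<\min(\alpha,2)$ and $\epsilon\in(0,1)$, and then $\beta\in(0,1)$ and $\lambda$, such that

$$(1-\epsilon)(d_z/s+\alpha')\ge\rho+2\epsilon,\qquad \frac{1+2\beta}{\rho+\epsilon/2}<\lambda<\frac1\rho .$$

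In this proof, put $\delta=n^{-1/(\rho+\epsilon/2)}$ and redefine $h$ by $h^s=\delta^{1-\epsilon}$. Then

$$n\delta^\rho=\delta^{-\epsilon/2},\qquad nh^{d_z+s\alpha'}\le\delta^{3\epsilon/2},\qquad n^{-\lambda}=o(\delta^{1+2\beta}). \tag{18}$$

*Step 1: a family of models.* Let $Z$ be uniform on $R_Z$, let $U_1$ be standard normal in $\mathbb R^{d_x}$, and let $U_2$ be Gamma$(\alpha,1)$, all independent. Put $\phi(u)=\sum_j(u_j+\frac12\sin u_j)$.

Consider the smooth functions on $\mathbb R^{d_x+1}$ that are supported in the unit ball around $(t,0)$ and have $C^{1+\beta}$ norm less than $1/4$. Let $\mathcal X$ be their closure in that norm. For $(\chi,\nu)\in\mathcal X\times C^s(R_Z)$, define

$$X=x-t+U_1,\qquad Y=\nu(Z)+e_\chi,\qquad e_\chi=\phi(U_1)+U_2+\chi(U_1,U_2).$$

This is a model of the form (2), with

$$\varphi(u)=\frac{\phi(u)+\chi(u,0)-Ee_\chi}{\mathrm{sd}(e_\chi)} . \tag{19}$$

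Conditions (C1)–(C3) are clear. To check (C4), note that at $(U_1,U_2)=(u,v)$ the height of $e_\chi$ above its frontier is $y=v\,k(u,v)$, where

$$k(u,v)=1+\int_0^1(\partial_v\chi)(u,pv)\,dp .$$

The function $k$ is $\beta$-Hölder with values in $[3/4,5/4]$, and the inverse $v(u,y)$ is Lipschitz. The Gamma distribution function is $v^\alpha$ times a smooth positive function. Hence (C4) holds.

Suppose now that $\chi$ is smooth. Given $U_1=u$, the height has density $f_u(y)=y^{\alpha-1}e^{-y}k_1(u,y)$, where $k_1\asymp1$ and $\partial_yk_1$ is bounded. Let $d_H(\Delta)$ be the Hellinger distance between the laws of $(U_1,e_\chi)$ and $(U_1,e_\chi+\Delta)$. Split the integral at height $2|\Delta|$, and use the derivative of $\sqrt{f_u}$ above that height. For $|\Delta|\le1$ this gives

$$d_H^2(\Delta)\le C|\Delta|^\alpha+C\Delta^2\int_{|\Delta|}^\infty(y^{\alpha-3}+y^{\alpha-1})e^{-y}dy\le C|\Delta|^{\alpha'}, \tag{20}$$

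with $C$ depending on $\chi$.

*Step 2: from fixed distributions to a neighborhood.* Suppose that an estimator $\widehat\vartheta_n$ of $\varphi(t)$ has error $O_P(n^{-\lambda})$ at every $(\chi,\nu)$. The sets

$$\mathcal M_K=\big\{(\chi,\nu):P(|\widehat\vartheta_n-\varphi(t)|>Kn^{-\lambda})\le\tfrac14\ \text{ for all }n\ge K\big\},\qquad K=1,2,\dots,$$

then cover the complete space $\mathcal X\times C^s(R_Z)$. They are closed. Indeed, (19) is continuous in $\chi$, and by Scheffé's lemma the law of an observation is continuous in total variation. By Baire's theorem, some $\mathcal M_K$ contains a ball. We may take its center $(\chi_0,\nu_0)$ with $\chi_0$ smooth and of norm less than $1/4$.

*Step 3: two hypotheses in this ball.* Let $\Psi$ be smooth and supported in the unit ball, with $0\le\Psi\le\Psi(0)=1$. Put

$$\chi_1(u,v)=\chi_0(u,v)+\delta^{1+2\beta}\,\Psi\big((u-t)/\delta,\ v/\delta\big).$$

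Then $\|\chi_1-\chi_0\|_{C^{1+\beta}}=O(\delta^\beta)$ and $P(e_{\chi_1}\ne e_{\chi_0})\le C\delta^\rho$. The mean and standard deviation in (19) change by $O(\delta^{1+2\beta+\rho})$. Hence the two values of $\varphi(t)$ differ by at least $c\delta^{1+2\beta}$.

By (20) for $\chi_0$ and the triangle inequality,

$$d_H^2(\Delta)\le C\delta^{\alpha'}\quad\text{for }|\Delta|\le\delta,\ \text{ under both }\chi_0\text{ and }\chi_1. \tag{21}$$

Let $\Phi$ be smooth with compact support, with $0\le\Phi\le1$ and $\Phi=1$ on $[0,1]^{d_z}$. Under both hypotheses, draw $\nu$ at random as

$$\nu(z')=\nu_0(z')+c_1h^s\sum_{l\in\mathbb Z^{d_z}}\zeta_l\,\Phi(z'/h-l),$$

where the $\zeta_l$ are i.i.d. with a smooth density supported in $[-1,1]$. The supports of the summands have bounded overlap, so $\|\nu-\nu_0\|_{C^s}\le Cc_1$. For small $c_1$ and large $n$, all these models lie in $\mathcal M_K$.

*Step 4: the hypotheses cannot be distinguished.* We change one observation at a time, as in Lindeberg's method. Let $P_i$ be the law of the sample, averaged over $\nu$, when the first $i$ observations use $\chi_1$ and the others use $\chi_0$.

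To compare $P_i$ with $P_{i-1}$, condition on all $Z_j$ and on $U_i=(U_{1i},U_{2i})$. Choose $l$ with $\Phi(Z_i/h-l)=1$, and condition also on all coefficients other than $\zeta_l$. Passing from $P_{i-1}$ to $P_i$ adds $\Delta=(\chi_1-\chi_0)(U_i)$ to $Y_i$. Exactly the same data result from making the following two changes instead:

- add $\Delta/(c_1h^s)$ to $\zeta_l$;
- subtract $\Delta\,\Phi(Z_j/h-l)$ from the error $e_\chi$ of every observation $j\ne i$.

The first change moves the law of $\zeta_l$ by at most $C\delta/h^s$ in total variation. The second affects $N_i$ observations, where $EN_i\le Cnh^{d_z}$. By (21) and subadditivity of the squared Hellinger distance, it moves their joint law by at most $C(N_i\delta^{\alpha'})^{1/2}$.

Nothing changes unless $\Delta\ne0$. This event has probability at most $C\delta^\rho$ and is independent of the design. Taking expectations, summing over $i$ and using (18), we obtain

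$$\|P_n-P_0\|_{TV}\le Cn\delta^\rho\big\{\delta h^{-s}+(nh^{d_z}\delta^{\alpha'})^{1/2}\big\}=O(\delta^{\epsilon/4}).$$

However, by (18) the two values of $\varphi(t)$ differ by more than $2Kn^{-\lambda}$ for large $n$. The definition of $\mathcal M_K$ then forces $\|P_n-P_0\|_{TV}\ge1/2$. This contradiction proves (i).

*Step 5: the conditional frontiers.* Fix $\chi=0$. The functions $1$, $\phi$, $1+\frac12\cos u_j$ and $u_j+\frac12u_j\cos u_j$ are linearly independent on every cube, and $\ell$ is smooth. Thus (C5) holds. Condition (C6) follows from the normal and Gamma densities.

Both $\tau(x,z)$ and $\tau_m(x,z)$ equal $\nu(z)$ plus a known constant. Apply Step 2 to either of them on $C^s(R_Z)$ alone, obtaining a ball centered at some $\nu_0$. We finish with the usual two-point comparison of boundary regression (compare Hall and Van Keilegom, 2009). The ball contains $\nu_0$ and $\nu_0+c_1h^s\Phi((\cdot-z)/h)$. By (20) and (18), the squared Hellinger distance between the two sample laws is at most $Cnh^{d_z+s\alpha'}\to0$. The targets differ by $c_1h^s$, and $n^{-\lambda}=o(h^s)$. This gives the same contradiction and proves (ii). □
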